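# A Newton-like method for generalized equations: semilocal convergence beyond the monotonicity constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $Fx_n+A(x_n)(x_{n+1}-x_n)+Gx_{n+1}\ni0$ in a Hilbert space, with $F$ continuously differentiable and $G$ maximal monotone. The semilocal theorem of Sahu, Singh, Singh and Cho requires the mean modulus of continuity of $F'$ over the first step to be less than $\mu$, the sum of the monotonicity constants of $F$ and $G$. We prove a theorem that contains theirs. For $A(x)=F'_x+\lambda I$ it replaces $\mu$ by $\sqrt{\mu^2+2\lambda\mu}$.

Suppose further that $\mu>0$, the modulus is concave, $A(x)$ is close to $F'_x+\lambda I$, and the hypotheses hold on a large enough ball. Up to an absolute constant, it then suffices to test the modulus at the fraction $\tau^{2/7}$ of the step bound, where $\tau^2=\mu/(\lambda+\mu)$. If $F$ is a gradient, the fraction $\tau$ suffices, and this criterion is optimal up to an absolute constant for every concave modulus. For general $F$ we show that the best exponent lies in $[2/7,2/3]$, but we do not determine it.

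*2020 Mathematics Subject Classification.* 47H05, 47J25, 49M15, 65J15.

*Key words and phrases.* Generalized equations, maximal monotone operators, Newton-like method, semilocal convergence, variational inequalities.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $D\subseteq\mathcal H$ is a closed convex set with interior $D_0$, and $B_r[x]$ is the closed ball with center $x$ and radius $r$. We write $a_+=\max\{a,0\}$. The class $\Phi$ consists of the continuous nondecreasing maps of $[0,\infty)$ into itself.

**Definition 1.1.** An operator $G:\mathcal H\to2^{\mathcal H}$ is *monotone with constant* $\alpha\ge0$ if
$$\langle y-y',x-x'\rangle\ge\alpha\|x-x'\|^2\qquad(y\in Gx,\ y'\in Gx').\tag{1.1}$$
It is *maximal monotone* if, in addition, it has no proper monotone extension.

Let $G$ be maximal monotone with constant $\alpha$, and let $F:D\to\mathcal H$ have a continuous Fréchet derivative $F'_x$ on $D_0$. Our problem is
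$$Fx+Gx\ni0.\tag{1.2}$$
When $G=\partial\phi$ for a proper lower semicontinuous convex function $\phi$, this is the mixed variational inequality
$$\langle Fx,y-x\rangle\ge\phi(x)-\phi(y)\qquad(y\in\mathcal H).\tag{1.3}$$

**Algorithm 1.1** ([16]). Given bounded linear operators $A(x)$ and a point $x_0\in D_0$, compute $x_{n+1}$ from
$$Fx_n+A(x_n)(x_{n+1}-x_n)+Gx_{n+1}\ni0.\tag{1.4}$$

The choice $A(x)=F'_x$ gives the generalized Newton method. Kantorovich theorems for it are due to Uko [18] and, under majorant conditions, to Silva [17] and Ferreira and Silva [8]. Approximate derivatives are treated by Argyros and Hilout [2] for equations and by Cibulka et al. [6] for generalized equations. We measure the smoothness of $F$ by a function $\omega\in\Phi$ with
$$\|F'_x-F'_y\|\le\omega(\|x-y\|),\tag{1.5}$$
and we put $\bar\omega(s)=\int_0^1\omega(ts)\,dt$. Our starting point is the following result of Sahu, Singh, Singh and Cho.

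**Theorem 1.2** ([16, Theorem 2.3]). *Let (1.5) hold on $D_0$, and assume*

(C1) *there are $y_0\in Gx_0$ and $\beta>0$ with $\|Fx_0+y_0\|\le\beta$.*

*Let $\langle A(x_0)v,v\rangle\ge c_0\|v\|^2$ for all $v$. Suppose that, with $\omega_0,\omega_1\in\Phi$ and $l_0,l_1\ge0$,*
$$\|A(x)-A(x_0)\|\le\omega_0(\|x-x_0\|)+l_0,\qquad\|F'_x-A(x)\|\le\omega_1(\|x-x_0\|)+l_1$$
*on $D_0$. Let $\omega(ts)\le h(t)\omega(s)$ for $t\in[0,1]$ and $s\ge0$, where $h$ is continuous, positive and nondecreasing. Put $H=\int_0^1h$ and $\eta_0=\beta/(c_0+\alpha)$. Suppose that*
$$(c_0+\alpha-l_0-\omega_0(r))(\eta_0-r)+(H\omega(\eta_0)+\omega_1(r)+l_1)r=0$$
*has a least positive root $r$, that $B_r[x_0]\subseteq D_0$, and that*
$$H\omega(\eta_0)<\mu_0:=c_0+\alpha-l_0-l_1-\omega_0(r)-\omega_1(r).\tag{1.6}$$
*Then (1.4) converges to a solution in $B_r[x_0]$, with errors bounded by a scalar majorizing sequence. If also $H\omega(r)<\mu_0$, there is no other solution in that ball.*

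These hypotheses imply $\langle F'_xv,v\rangle+\alpha\|v\|^2\ge\mu\|v\|^2$ on the ball, with $\mu=\mu_0$. Thus (1.6) asks the monotonicity constant to dominate the nonlinearity.

This restriction comes from adding $\|A-F'\|$ to the bound for the Taylor remainder. For instance, let $A(x)=F'_x+\lambda I$ with $\lambda\ge0$, and put
$$\nu=\lambda+\mu,\qquad\eta=\beta/\nu,\qquad\tau=\sqrt{\mu/\nu}.\tag{1.7}$$
The norm estimate gives the contraction factor $(\lambda+\bar\omega(\eta))/(\lambda+\mu)$. It therefore needs $\bar\omega(\eta)<\mu$, whatever $\lambda$ may be.

Our aim is to pass this barrier without changing the algorithm. In the case just described, with $\mu>0$, we obtain the following criteria. Each also requires a lower bound on the radius of the ball, and $\varepsilon_0>0$ is an absolute constant.

| Result | Additional assumption | Criterion |
|---|---|---|
| Norm estimate | none | $\bar\omega(\eta)<\mu$ |
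| Theorem 2.5 | none | $\bar\omega(\eta)<\sqrt{\mu^2+2\lambda\mu}$ |
| Theorem 2.7(a) | $\omega$ concave | $\omega(\tau^{2/7}\eta)\le\varepsilon_0\sqrt{\mu\nu}$ |
| Theorem 2.7(b) | $\omega$ concave, $F$ a gradient | $\omega(\tau\eta)\le\sqrt{\mu\nu}/12$ |

For Hölder moduli, each row gains an unbounded factor over the previous one as $\tau\to0$. The theorems allow errors in $A(x)$, and $G$ is always an arbitrary maximal monotone operator. Theorem 2.8 treats $\mu=0$ for solvable problems in which $F$ is a gradient with Lipschitz derivative. For $\lambda=0$ we do not claim better constants than the best known Kantorovich theorems.

Several ideas used here have earlier sources.

- The choice $F'_x+\lambda I$ is the regularized Newton method. It is analyzed globally for convex minimization in [7, 12] and locally for (1.2) in [11].
- Methods with extragradient or anchoring steps have fast global rates for monotone inclusions [10, 13]. They are not of the form (1.4), and we do not improve their complexity.
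- The scale $\sqrt{\lambda\mu}$ is familiar from forward–backward splitting [5], and comparison with exact proximal steps goes back to Rockafellar [15].
- Lemma 2.4(1) uses Glaeser's argument for nonnegative functions [9] and plays the part of the Baillon–Haddad theorem [3]. Curvature estimates derived from monotonicity, under higher smoothness, also appear in [1].

## 2. Convergence analysis

Fix $r>0$ with $B=B_r[x_0]\subseteq D_0$, and fix $\lambda,\mu\ge0$. Throughout this section (C1) holds, and (1.5) holds on $B$. We use the following conditions, for $x,y\in B$ and $v\in\mathcal H$:

(C2) $\langle A(x)v,v\rangle\ge(c(\|x-x_0\|)-\alpha)\|v\|^2$, where $c:[0,r]\to(0,\infty)$ is nonincreasing;

(C3) $\|A(x)-F'_x-\lambda I\|\le\ell(\|x-x_0\|)$, where $\ell:[0,r]\to[0,\infty)$ is nondecreasing;

(C4) $\langle F'_xv,v\rangle\ge(\mu-\alpha)\|v\|^2$;

(C5) $F'_x-F'_y$ is self-adjoint.

Condition (C5) holds if $F$ is a gradient plus a bounded linear operator. It is assumed only where stated. By (C4), the map $\tilde F=F+(\alpha-\mu)I$ is monotone on $B$, so
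$$g(x,y):=\langle\tilde Fx-\tilde Fy,x-y\rangle\ge0\qquad(x,y\in B).$$

We begin with four lemmas. For $s\ge0$ and $0\le t\le r$, let
$$q(s,t)=\sup_{b\ge c(t)}\frac1b\Big[(\bar\omega(s)+\ell(t))^2+2\lambda(b-\mu)-\lambda^2\Big]_+^{1/2}.$$
This function is nondecreasing in both variables. Put $t_0=0$ and $\beta_0=\beta$. As long as $t_n\le r$, define
$$t_{n+1}=t_n+\frac{\beta_n}{c(t_n)},\qquad\beta_{n+1}=q(t_{n+1}-t_n,t_n)\,\beta_n.\tag{2.1}$$

**Lemma 2.1.** *Let $\eta_1=\beta/c(r)$, and suppose that*
$$(\bar\omega(\eta_1)+\ell(r))^2<(c(r)-\lambda)_+^2+2\lambda\mu.\tag{2.2}$$
*Then $d=q(\eta_1,r)<1$. If also $\eta_1\le(1-d)r$, then $t_n\le r$ and $\beta_n\le d^n\beta$ for all $n$.*

*Proof.* Let $\Delta$ be the left side of (2.2). The function
$$1-\frac{\Delta+2\lambda(b-\mu)-\lambda^2}{b^2}=\frac{(b-\lambda)^2+2\lambda\mu-\Delta}{b^2}$$
is continuous and positive for $b\ge c(r)$, and it tends to $1$ as $b\to\infty$. Hence $d<1$. Induction now gives $\beta_n\le d^n\beta$, $t_{n+1}-t_n\le d^n\eta_1$ and $t_{n+1}\le\eta_1/(1-d)\le r$. □

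**Lemma 2.2.** (1) *Under (C2), if $x_n\in B$, then (1.4) has exactly one solution $x_{n+1}\in\mathcal H$.*

(2) *Under (C4), the operator $T=F+G+N_B$ is maximal monotone, where $N_B$ is the normal cone map of $B$. Moreover,*
$$\langle u-u',x-x'\rangle\ge g(x,x')+\mu\|x-x'\|^2\qquad(u\in Tx,\ u'\in Tx').\tag{2.3}$$

*Proof.* Part (1) is [16, Lemma 2.2]; see also [18].

For (2) we use two results of Rockafellar [14]. A continuous monotone map on a closed convex set, plus the normal cone map of that set, is maximal monotone. Also, the sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.

The first result applies to $\tilde F+N_B$. The operator $G-\alpha I$ is maximal monotone by Minty's theorem [4], and its domain contains the interior point $x_0$ of $B$. So $T-\mu I$, and hence $T$, is maximal monotone. Adding the monotonicity inequalities gives (2.3). □

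Along the iteration we write
$$s_n=x_{n+1}-x_n,\qquad\sigma_n=\|s_n\|,\qquad y_{n+1}=-Fx_n-A(x_n)s_n\in Gx_{n+1}.$$
For iterates in $B$ we also write
$$u_n=Fx_n+y_n\in Tx_n,\qquad\rho_n=\|u_n\|,\qquad g_n=g(x_n,x_{n+1}),$$
$$e_n=Fx_{n+1}-Fx_n-(A(x_n)-\lambda I)s_n.$$
These definitions, (1.5) and (C3) give
$$u_{n+1}=e_n-\lambda s_n,\qquad\|e_n\|\le\big(\bar\omega(\sigma_n)+\ell(\|x_n-x_0\|)\big)\sigma_n.\tag{2.4}$$
If $\sigma_n=0$, then $u_{n+1}=0$ and the iteration stays at a solution. The estimates below are then trivial, so we assume $\sigma_n>0$ when dividing by it.

**Lemma 2.3.** *Assume (C2) and (C4). Let $x_n\in B$ and $b_n=\alpha+\langle A(x_n)s_n,s_n\rangle/\sigma_n^2$. Then*
$$c(\|x_n-x_0\|)\,\sigma_n\le b_n\sigma_n\le\rho_n.\tag{2.5}$$
*If $x_{n+1}\in B$, then*
$$\rho_{n+1}^2=\big(2\lambda(b_n-\mu)-\lambda^2\big)\sigma_n^2+\|e_n\|^2-2\lambda g_n.\tag{2.6}$$
*If, in addition, $\lambda>0$, then*
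$$\rho_{n+1}\le\rho_n-\mu\sigma_n-\frac{g_n}{\sigma_n}+\frac{\|e_n\|^2}{2\lambda\sigma_n}.\tag{2.7}$$

*Proof.* By (1.1),
$$\alpha\sigma_n^2\le\langle y_{n+1}-y_n,s_n\rangle=-\langle u_n,s_n\rangle-\langle A(x_n)s_n,s_n\rangle.$$
Together with (C2), this gives (2.5).

The definitions yield $\langle e_n,s_n\rangle=g_n+(\lambda+\mu-b_n)\sigma_n^2$. Expanding $\|e_n-\lambda s_n\|^2$ gives (2.6). Finally,
$$2\lambda\sigma_n\rho_{n+1}\le\rho_{n+1}^2+\lambda^2\sigma_n^2=2\lambda(b_n-\mu)\sigma_n^2+\|e_n\|^2-2\lambda g_n.$$
Dividing by $2\lambda\sigma_n$ and using (2.5), we obtain (2.7). □

The next lemma shows that monotonicity restricts the Taylor remainder when $g(x,y)$ is small.

**Lemma 2.4.** *Assume (C4), and let $\omega(t)\le\kappa+Kt$ with $\kappa\ge0$ and $K>0$. Let $s=y-x$, $\sigma=\|s\|$ and $R=Fy-Fx-F'_xs$, where $B_{2\sigma}[x]\subseteq B$.*

(1) *For $0\le t\le1$,*
$$\|(F'_{x+ts}-F'_x)^*s\|\le2\kappa\sigma+2\sqrt{K\sigma g(x,y)}.$$
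*Under (C5), the same bound holds for $\|R\|$.*

(2) *For every $z\in B$,*
$$\langle R,x-z\rangle\le g(x,z)+12\Big(\kappa\sigma+\big(K^3\sigma^4g(x,y)^2\big)^{1/5}\Big)\|x-z\|+\tfrac12K\sigma^3.$$

*Proof.* We may assume $\sigma>0$. Replacing $F$ by $\tilde F$ changes neither $R$ nor the differences of derivatives. Passing to the map $v\mapsto\tilde F(x+\sigma v)/(K\sigma^2)$, we may therefore assume that $F$ is monotone and $K=\sigma=1$. Write $g=g(x,y)$.

(1) For $\|v\|\le1$ put $\varphi(v)=\langle F(x+ts+v)-F(x+v),s\rangle$. Monotonicity gives $\varphi\ge0$ and $\varphi(0)\le g$. Moreover,
$$p:=\nabla\varphi(0)=(F'_{x+ts}-F'_x)^*s,\qquad\|\nabla\varphi(v)-p\|\le2(\kappa+\|v\|).$$
If $p\ne0$, the choice $v=-\xi p/\|p\|$ gives
$$\|p\|\le g/\xi+2\kappa+\xi\qquad(0<\xi\le1).$$
For $g\le1$, let $\xi\to\sqrt g$. For $g>1$, use $\|p\|\le\kappa+1$. This proves the first assertion. Under (C5), the second follows by integration over $t$.

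(2) Put $d=\|x-z\|$ and $\delta=g^{2/5}$. Since $\|R\|\le\kappa+\frac12$, the claim holds if $d\le1$ or $\kappa+\delta\ge1$. So assume $d>1$ and $\kappa+\delta<1$.

Let $v=(x-z)/d$. Let $S_t$ be the self-adjoint part of $F'_{x+ts}$, which is positive semidefinite, and put $\Lambda=(\langle S_0v,v\rangle-\kappa)_+$. Then
$$g(x,z)=d\int_0^d\langle F'_{x-\xi v}v,v\rangle\,d\xi\ge d\int_0^1(\Lambda-\xi)_+\,d\xi\ge\frac d2\min\{\Lambda,1\}^2.\tag{2.8}$$
This settles the case $\Lambda\ge1$, so let $\Lambda<1$.

Put $f(t)=\langle S_ts,v\rangle$. By (1.5) and the Cauchy–Schwarz inequality for $S_t$,
$$|f(t)-f(0)|\le\kappa+t,\qquad f(t)^2\le(\Lambda+2\kappa+t)\langle S_ts,s\rangle.$$
Also $\int_0^1\langle S_ts,s\rangle\,dt=g=\delta^{5/2}$. Hence $\int_0^1|f|\le2\delta$. Averaging over $[0,\delta]$ gives
$$|f(0)|\le\kappa+\delta+(\Lambda+2\kappa+\delta)^{1/2}\delta^{3/4}\le\tfrac14\Lambda^2+2\kappa+3\delta.$$
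Here we used $X^{1/2}\delta^{3/4}\le X^2/4+3\delta/4$ for $X=\Lambda$ and for $X=2\kappa+\delta\le2$. If $\delta=0$, then $f=0$ and the bound is trivial.

Now
$$\langle R,v\rangle=\int_0^1\Big(2f(t)-2f(0)-\langle(F'_{x+ts}-F'_x)^*s,v\rangle\Big)dt.$$
By (1) and the bounds for $f$, this is at most $\frac12\Lambda^2+6\kappa+12\delta$. Multiply by $d$ and apply (2.8). □

We can now prove the first convergence theorem.

**Theorem 2.5.** *Assume (C1)–(C4) and (1.5) on $B$. Suppose that the sequence (2.1) satisfies $t_n\le r$ for all $n$, as it does under the hypotheses of Lemma 2.1. Let $t^*=\lim t_n$.*

(1) *The sequence (1.4) is well defined, stays in $B$ and converges to a solution $x^*$ of (1.2). Moreover,*
$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n,\qquad\rho_n\le\beta_n.$$

(2) *If $\mu>0$, then $x^*$ is the only solution in $B$.*

*Proof.* Suppose that $\|x_n-x_0\|\le t_n$ and $\rho_n\le\beta_n$, as is true for $n=0$. By Lemma 2.2 and (2.5), $x_{n+1}$ exists and $\sigma_n\le t_{n+1}-t_n$. So $\|x_{n+1}-x_0\|\le t_{n+1}\le r$. Since $g_n\ge0$ and $b_n\ge c(t_n)$, formulas (2.4)–(2.6) give
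$$\rho_{n+1}\le q(t_{n+1}-t_n,t_n)\,b_n\sigma_n\le\beta_{n+1}.$$
This completes the induction.

It follows that $x_n$ converges to some $x^*\in B$ with the stated bound. Also $\beta_n\le c(0)(t_{n+1}-t_n)\to0$, so $y_n\to-Fx^*$. The graph of $G$ is closed, so $x^*$ solves (1.2). Part (2) follows from (2.3). □

**Remark 2.6.** Theorem 2.5 improves Theorem 1.2 in three respects.

(1) It contains Theorem 1.2. Under the hypotheses of that theorem, take $\lambda=0$, $\mu=\mu_0$ and $\ell=\omega_1+l_1$. Take $c(0)=c_0+\alpha$ and $c(t)=c_0+\alpha-l_0-\omega_0(t)$ for $t>0$. Then (C2)–(C4) hold. The increments $\delta_n=t_{n+1}-t_n$ satisfy
$$\delta_0=\eta_0,\qquad\delta_{n+1}=\frac{\bar\omega(\delta_n)+\ell(t_n)}{c(t_{n+1})}\,\delta_n.$$
Put $d_0=(H\omega(\eta_0)+\ell(r))/c(r)<1$, so that $r=\eta_0/(1-d_0)$. Since $\bar\omega\le H\omega$, induction gives $\delta_n\le d_0^n\eta_0$ and $t_n\le r$. The recursion in [16] has $H\omega(\delta_n)+\ell(t_{n+1})$ in the numerator, so our error bounds are no larger.

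(2) The extra condition for uniqueness in Theorem 1.2 is unnecessary.

(3) Condition (C2) is one-sided, and (2.2) allows $\bar\omega$ to exceed $\mu$. For $A(x)=F'_x+\lambda I$ we may take $c\equiv\nu$ and $\ell\equiv0$. Then (2.2) reads $\bar\omega(\eta)<\sqrt{\mu^2+2\lambda\mu}$.

The proof of Theorem 2.5 discards $g_n$. Our main result uses this term to shrink the argument of $\omega$.

**Theorem 2.7.** *There is an absolute constant $\varepsilon_0\in(0,1/12]$ with the following property. Assume (C1), (C3) with a constant $\ell$, (C4) with $\mu>0$, and (1.5) with a concave $\omega$, on a ball $B$ of radius $r\ge8\beta/\mu$. Define $\nu,\eta,\tau$ by (1.7). Suppose that one of the following holds:*

(a) $\omega(\tau^{2/7}\eta)+\ell\le\varepsilon_0\sqrt{\mu\nu}$;

(b) *(C5) holds and* $\omega(\tau\eta)+\ell\le\sqrt{\mu\nu}/12$.

*Then the sequence (1.4) is well defined, stays in $B$ and converges to the unique solution $x^*$ of (1.2) in $B$. Moreover,*
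$$\mu\|x_n-x^*\|\le\rho_n\le4\beta\,2^{-n\tau^2/5}.\tag{2.9}$$

*Proof.* Note that $\sqrt{\mu\nu}=\tau\nu$. In both cases (C2) holds with $c\equiv\nu-\ell\ge11\nu/12$. If $x_n\in B$ and $\rho_n\le2\beta$, then $\|x_n-x_0\|\le3\beta/\mu$ by (2.3). Together with (2.5), this shows that
$$x_n\in B,\ \rho_n\le2\beta\quad\Longrightarrow\quad\sigma_n\le\frac{12\rho_n}{11\nu}\ \text{ and }\ B_{2\sigma_n}[x_n]\subseteq B.\tag{2.10}$$

It therefore suffices to prove that $\rho_n\le2\beta$ for all $n$ and that the second inequality in (2.9) holds. Indeed, (2.3) gives $\mu\|x_n-x_m\|\le\rho_n+\rho_m$, so $\{x_n\}$ is then a Cauchy sequence. Its limit is a solution as in Theorem 2.5. Uniqueness and the first inequality in (2.9) follow from (2.3).

Concavity gives $\omega(t)\le\omega(a)\max\{1,t/a\}$ for all $a>0$. Also, (2.4) and (2.5) give
$$\rho_n-\rho_{n+1}\ge(\mu-\ell)\sigma_n-\|e_n\|.\tag{2.11}$$

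**Case (b).** We have $\omega(t)\le\kappa+Kt$ with $\kappa=\omega(\tau\eta)$ and $K=\nu/(12\eta)$. Suppose $x_n\in B$ and $\rho_n\le\beta$. Then $K\sigma_n\le\nu/11$, and (2.4) gives $\|e_n\|\le\nu\sigma_n/6$. We claim that
$$\rho_{n+1}\le\rho_n-\tfrac12\mu\sigma_n,\qquad\rho_{n+1}\le\tfrac76\nu\sigma_n.\tag{2.12}$$
The second inequality follows from (2.4). If $\mu\ge\nu/2$, the first follows from (2.11). Otherwise $\lambda>\nu/2$, and Lemma 2.4(1) gives
$$\|e_n\|^2\le\Big((\ell+2\kappa)\sigma_n+2\sqrt{K\sigma_ng_n}\Big)^2\le\frac{\mu\nu}{18}\sigma_n^2+\frac{8\nu}{11}g_n\le\lambda\mu\sigma_n^2+2\lambda g_n.$$
Now (2.7) proves the claim.

From (2.12) we get $(1+3\tau^2/7)\rho_{n+1}\le\rho_n$. Since $1+t\ge2^t$ on $[0,1]$, induction gives $\rho_n\le\beta2^{-3n\tau^2/7}$, as required.

**Case (a).** We shall choose absolute constants $M\ge1$ and $\tau_1\in(0,1/2]$, in that order, and put
$$\varepsilon_0=\min\Big\{\frac{\tau_1^2}{12},\frac1{4\sqrt M}\Big\}.$$
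If $\tau\ge\tau_1$, concavity gives $\omega(2\eta)+\ell\le2\varepsilon_0\nu\le\mu/6$. Then $\|e_n\|\le\mu\sigma_n/6$ whenever $x_n\in B$ and $\rho_n\le\beta$. So (2.4) and (2.11) give (2.12), and we finish as before.

Now let $\tau<\tau_1$. Here the residual need not decrease at each step, and we estimate it over blocks of steps.

Replace $F(x)$, $G(x)$ and $A(x)$ by $\beta^{-1}F(\beta x/\lambda)$, $\beta^{-1}G(\beta x/\lambda)$ and $\lambda^{-1}A(\beta x/\lambda)$. This preserves the hypotheses and $\tau$, and makes $\lambda=\beta=1$. Then $\nu\le2$, $\eta\ge1/2$ and $\tau^2\le\mu\le2\tau_1^2$.

Define $\varepsilon$ by $\mu=M\varepsilon^{14}$, and put $\kappa=\omega(\tau^{2/7}\eta)$. By (a),
$$\kappa+\ell\le2\varepsilon_0\sqrt M\,\varepsilon^7,\qquad\frac{\kappa}{\tau^{2/7}\eta}\le4\varepsilon_0M^{5/14}\varepsilon^5.$$
Consequently,
$$\kappa+\ell\le\varepsilon^7,\qquad\omega(t)\le\kappa+\varepsilon^5t.\tag{2.13}$$
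We take $\tau_1$ small enough that $\varepsilon\le1/2$, and we put $j_0=\varepsilon^{-10}/24>1$. Below, $C$ and $C_1$ are numerical constants independent of $M$ and $\varepsilon$. The value of $C$ may change from line to line.

*Step 1: a single iteration.* Let $x_n\in B$ and $\rho_n\le2$. Then $\sigma_n\le3$ and $\|e_n\|\le2\varepsilon^5\sigma_n$. By (2.7) and (2.4),
$$\rho_{n+1}+\tfrac13g_n\le\rho_n+6\varepsilon^{10},\qquad\rho_{n+1}\le\sigma_n+6\varepsilon^5.\tag{2.14}$$

*Step 2: a block of iterations.* Let $j\ge j_0$ be an integer, and suppose that $x_n\in B$ and $\rho_n\le2$ for $m\le n<m+j$. We show that some integer $m'\in[m+j/2,m+j]$ satisfies
$$\rho_{m'}\le(1+\mu)^{-j/2}\rho_m+C_1\big(\sqrt j\,\varepsilon^7+\varepsilon^{5/2}\big).\tag{2.15}$$

By Lemma 2.2, the resolvent $J=(I+T)^{-1}$ maps $\mathcal H$ into $B$ and has Lipschitz constant $(1+\mu)^{-1}$. Put $z_m=x_m$ and $z_{n+1}=Jz_n$. Since $J(x_m+u_m)=x_m$,
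$$\|z_{n+1}-z_n\|\le(1+\mu)^{-(n+1-m)}\rho_m.\tag{2.16}$$

Let $w_n=x_n-z_n$ and $\gamma_n=g(x_n,z_n)\ge0$. Then $w_m=0$ and $\gamma_m=0$, and $\|w_{n+1}-w_n\|\le5$ in the block. Apply (2.3) to $u_{n+1}\in Tx_{n+1}$ and $z_n-z_{n+1}\in Tz_{n+1}$. This gives
$$\langle w_{n+1}-w_n,w_{n+1}\rangle+\gamma_{n+1}\le\langle e_n,w_n\rangle+\langle e_n,w_{n+1}-w_n\rangle.$$
The last term is at most $30\varepsilon^5$. To bound $\langle e_n,w_n\rangle$, use (C3) and Lemma 2.4(2) with $(x,y,z)=(x_n,x_{n+1},z_n)$, as (2.10) permits. We obtain
$$\|w_{n+1}\|^2+\|w_{n+1}-w_n\|^2+2\gamma_{n+1}\le\|w_n\|^2+2\gamma_n+a_n\|w_n\|+C\varepsilon^5,\tag{2.17}$$
where $a_n=C(\varepsilon^7+\varepsilon^3g_n^{2/5})$.

Summing (2.14) over the block gives
$$\sum g_n\le6+18j\varepsilon^{10}\le162j\varepsilon^{10}.$$
By concavity of $t^{2/5}$, it follows that $\sum a_n\le Cj\varepsilon^7$.

Let $W=\max_{m\le n\le m+j}\|w_n\|$. The partial sums of (2.17) give $W^2\le Cj(\varepsilon^7W+\varepsilon^5)$, so $W^2\le C(j^2\varepsilon^{14}+j\varepsilon^5)$. The full sum then gives
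$$\sum_{n=m}^{m+j-1}\|w_{n+1}-w_n\|^2\le C(j^2\varepsilon^{14}+j\varepsilon^5).$$
The interval $[m+j/2,m+j]$ contains at least $j/2$ integers. One of them, $m'$, therefore satisfies
$$\|w_{m'}-w_{m'-1}\|\le C\big(\sqrt j\,\varepsilon^7+\varepsilon^{5/2}\big).$$
Since $\sigma_{m'-1}\le\|z_{m'}-z_{m'-1}\|+\|w_{m'}-w_{m'-1}\|$, estimate (2.15) follows from (2.16) and (2.14).

*Step 3: the residual stays bounded and is halved.* Put $k=\lceil4/\mu\rceil\le5/(M\varepsilon^{14})$. Fix $M$ so that $4C_1\sqrt{5/M}\le1/8$. Then fix $\tau_1$ so small that $\tau<\tau_1$ implies
$$k\ge j_0,\qquad C_1(1+\log_2k)\,\varepsilon^{5/2}\le1/8.$$

Let $1\le N\le k$, and suppose that $x_n\in B$ and $\rho_n\le2$ for $n<N$. Then $x_N\in B$ by (2.10). Start with $m=0$. As long as $j=N-m\ge j_0$, apply (2.15) and replace $m$ by $m'$.

Each application at least halves $j$. So there are at most $1+\log_2k$ applications, and the numbers $\sqrt j$ have sum at most $4\sqrt k$. We arrive at an index $m\le N$ with $N-m<j_0$ and
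$$\rho_m\le1+4C_1\sqrt k\,\varepsilon^7+C_1(1+\log_2k)\,\varepsilon^{5/2}\le\tfrac54.$$
By (2.14), $\rho_N\le\frac54+6j_0\varepsilon^{10}=\frac32$. Induction therefore gives $\rho_n\le2$ for all $n\le k$.

Now apply (2.15) with $m=0$ and $j=k$. Since $(1+\mu)^{-2/\mu}\le1/4$, we find $m_1\in[1,k]$ with $\rho_{m_1}\le1/2$.

*Step 4: repetition.* Restart at $x_{m_1}$ and normalize with $\beta/2$ in place of $\beta$. This leaves $\mu,\kappa,\ell$ unchanged and halves the slope in (2.13). Implication (2.10) still applies, since the residuals in question are at most $2\beta$ in the original scale. Hence Steps 1–3 can be repeated indefinitely.

In the original scale, we obtain strictly increasing indices $m_i\le ik$ such that $\rho_{m_i}\le2^{-i}\beta$, and $\rho_n\le2^{1-i}\beta$ for all $n\ge m_i$. Take $i=\lfloor n/k\rfloor$ and use $1/k\ge\tau^2/5$. This proves (2.9). □

For $\omega(t)=Kt$ and $\ell=0$, the factor $\tau$ cancels in condition (b). In this case strong monotonicity can be dispensed with, provided that a solution exists.

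**Theorem 2.8.** *Assume (C1), (C4) with $\mu=0$, (C5), and (1.5) with $\omega(t)=Kt$, $K>0$, on $B$. Let $A(x)=F'_x+\lambda I$ with $\lambda\ge2\sqrt{K\beta}$. Suppose that (1.2) has a solution $z$ such that $d=\|z-x_0\|$ satisfies $4d+2\beta/\lambda\le r$.*

*Then the sequence (1.4) is well defined, stays in $B$ and converges weakly to a solution. The residuals are nonincreasing, and $\rho_n\le10\lambda d/\sqrt n$ for $n\ge1$.*

*Proof.* Put $d_n=\|x_n-z\|$ and $a_n=\|e_n\|/(\lambda\sigma_n)$. Suppose that $d_i\le3d$ and $\rho_i\le\beta$ for $i\le n$. Then $\sigma_n\le\beta/\lambda$, so
$$B_{2\sigma_n}[x_n]\subseteq B,\qquad K\sigma_n\le\lambda/4,\qquad a_n\le1/8.$$
Lemma 2.4(1) gives $\|e_n\|^2\le4K\sigma_ng_n$. By (2.7),
$$\rho_n-\rho_{n+1}\ge\frac{\lambda^2a_n^2}{4K}\Big(1-\frac{2K\sigma_n}\lambda\Big)\ge\frac\beta2a_n^2.$$
The same estimate holds at the earlier indices. Thus $\rho_{n+1}\le\rho_n$ and $\sum_{i\le n}a_i^2\le2$.

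By (2.3), $\langle e_n-\lambda s_n,x_{n+1}-z\rangle\ge0$. Therefore
$$d_{n+1}^2-d_n^2+\sigma_n^2\le2a_n\sigma_nd_{n+1}.\tag{2.18}$$
It follows that $(1-a_n^2)d_{n+1}^2\le d_n^2$. Hence $d_{n+1}^2\le\exp(128/63)\,d^2\le9d^2$, which completes the induction.

Inequality (2.18) also gives $\frac12\sigma_n^2\le d_n^2-d_{n+1}^2+2a_n^2d_{n+1}^2$. Thus $\sum\sigma_n^2\le74d^2$. Since $\rho_{n+1}\le\frac98\lambda\sigma_n$ and the residuals are nonincreasing, we get $n\rho_n^2\le100\lambda^2d^2$.

The graph of a maximal monotone operator is sequentially closed in the weak–strong topology [4]. So every weak cluster point of $\{x_n\}$ is a zero of $T$. Such a point lies in $B_{4d}[x_0]$, where $N_B=\{0\}$, and hence solves (1.2).

Finally, (2.18) holds with any solution $z'\in B$ in place of $z$. Since $\sum a_n^2<\infty$, the sequence $\|x_n-z'\|$ converges. For two weak cluster points $z',z''$, the sequence $\langle x_n,z'-z''\rangle$ therefore converges, which forces $z'=z''$ (Opial's argument). □

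Taking $G=\partial\phi$, $\alpha=0$ and $\omega(t)=Kt$ in Theorem 2.7 gives a result for mixed variational inequalities.

**Corollary 2.9.** *Let (C1) hold with $G=\partial\phi$, and let $\mu>0$. On $B=B_{8\beta/\mu}[x_0]\subseteq D_0$, let $F$ be monotone with constant $\mu$ and let $F'$ be Lipschitz with constant $K$. Let $A(x)=F'_x+\lambda I$ with $\lambda\ge0$. Suppose that*
$$K\beta\le\varepsilon_0\,\mu^{5/14}(\lambda+\mu)^{23/14},$$
*or that (C5) holds and $K\beta\le(\lambda+\mu)^2/12$. Then (1.3) has exactly one solution in $B$, and (1.4) converges to it with the estimate (2.9).*

With the same constants, the norm estimate requires $K\beta<2\mu(\lambda+\mu)$.

## 3. Numerical examples

In this section $\mathcal H=D=\mathbb C$, regarded as the real Euclidean plane. The first example separates our results from Theorem 1.2. The others test the sharpness of the criteria.

**Example 3.1.** Let $Fz=\frac12(\operatorname{Re}z)_+^2$ and $Gz=(\mu+i)z$, where $0\le\mu\le0.1$. Take $x_0=1$ and $A(z)=F'_z+(4-\mu)I$. Conditions (C1)–(C5) hold with $\alpha=\mu$, $\beta=1.2$, $c\equiv\nu=4$ and $\ell=0$, and we may take $\omega(t)=t$.

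Since $\eta=0.3\le\nu/12$, Theorem 2.7(b) applies whenever $\mu>0$. Theorem 2.8 applies when $\mu=0$.

Theorem 1.2 applies for none of these values. Indeed, $F'_z$ is singular, so any admissible constants satisfy $\mu_0\le\mu$ and $\eta_0\ge1/4$. Hence $H\omega(\eta_0)\ge1/8>\mu_0$.

**Example 3.2.** Let $\mu>0$, $G=0$, $Fz=(\mu-i\ell)z$ and $A=\nu I$. Then (C2)–(C4) hold with $c\equiv\nu$, and $\omega=0$. The iteration is
$$x_{n+1}=\frac{\lambda+i\ell}{\nu}\,x_n.$$
For $x_0\ne0$ it converges exactly when $\ell^2<\mu^2+2\lambda\mu$. So the right side of (2.2) cannot be increased when $c\equiv\nu$. The tolerance for $\ell$ in Theorem 2.7 also has the correct order.

The remaining examples use a common construction. Let $N\ge24$ with $N\equiv2\pmod4$, and put $\theta=2\pi/N$ and $\zeta=e^{i\theta}$. Call a $C^1$ map $P$ *equivariant* if $P(\zeta z)=\zeta P(z)$, and define
$$\Gamma(P)=-\langle P(1)+P'_1(\zeta-1),\zeta\rangle.$$
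Suppose that $F$ is monotone and equivariant, and that
$$\Gamma(F)=\lambda(1-\cos\theta)+\mu.\tag{3.1}$$
Then $F(1)+(F'_1+\lambda I)(\zeta-1)+\mu\zeta$ is orthogonal to $\zeta$, so it equals $-i\gamma\zeta$ for some real $\gamma$.

Take $Gz=(\mu+i\gamma)z$, $\alpha=\mu$, $A(z)=F'_z+\lambda I$ and $x_0=1$. Then (C3) holds with $\ell=0$, (C4) holds on the whole plane, and $0$ is a solution. Nevertheless, (1.4) generates the cycle $x_n=\zeta^n$. By (2.4),
$$\rho_0=\rho_1\le\Big(\lambda+\sup_{|z-1|\le\theta}\|F'_z-F'_1\|\Big)\theta.\tag{3.2}$$

For $0<w\le\theta/4$, let $\psi$ be the odd function with $\psi'(t)=(1-|t|/w)_+$. Put $n_j=e^{-i\pi/4}\zeta^j$ and
$$Q(z)=\sum_{j=0}^{N-1}\psi\big(\langle z,n_j\rangle-2^{-1/2}\big)n_j.$$
This map is equivariant and is the gradient of a convex function. We claim that
$$\|Q'_z-Q'_{z'}\|\le4\Big(1+\frac{\pi\sqrt{2w}}\theta\Big)\min\Big\{1,\frac{|z-z'|}w\Big\},\qquad\Gamma(Q)\ge\frac\theta3-\frac{\pi w}\theta.\tag{3.3}$$

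If some index contributes to $Q'_z$, then $|z|>1/2$. The cosines of the angles between $z$ and the contributing $n_j$ then lie in an interval of length $4w$. For $a,b\in[0,\pi]$ we have $|\cos a-\cos b|\ge2(a-b)^2/\pi^2$. Hence at most $2(1+\pi\sqrt{2w}/\theta)$ indices contribute at any point. This gives the first estimate.

For $j\ne0$, the argument of $n_j$ is at distance at least $\theta/2$ from $\pm\pi/4$, because $N\equiv2\pmod4$. Thus $|\langle1,n_j\rangle-2^{-1/2}|\ge\theta/4\ge w$, and only $j=0$ contributes to $Q'_1$. Since $|Q(1)|\le Nw/2$ and $\theta\le\pi/12$,
$$\Gamma(Q)\ge\Big(\cos\frac\pi4-\cos\big(\tfrac\pi4+\theta\big)\Big)\cos\big(\tfrac\pi4+\theta\big)-\frac{\pi w}\theta\ge\frac\theta3-\frac{\pi w}\theta.$$

**Example 3.3.** *There is an absolute constant $C^*$ with the following property. Let $\lambda\ge0$ and $\mu,\beta>0$, and let $\omega\in\Phi$ be concave with $\omega(\tau\eta)\ge C^*\sqrt{\mu\nu}$. Then some problem satisfies all the other hypotheses of Theorem 2.7(b), with $\ell=0$, and its iterates form a nonconstant cycle.*

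Choose $N\equiv2\pmod4$ in $[24/\tau,28/\tau]$, and take $w=\theta^2/50$. By (3.3), $\Gamma(Q)\ge\theta/4$. So (3.1) holds for $F=aQ$ with
$$0<a\le2\lambda\theta+4\mu/\theta\le19\tau\nu.$$
By (3.3) and (3.2),
$$\|F'_z-F'_{z'}\|\le152\,\tau\nu\min\{1,|z-z'|/w\},\qquad\rho_0\le153\,\nu\theta.$$

Put $k=\eta/(153\theta)$. Replace $F(z)$ by $kF(z/k)$ and $x_0$ by $k$. The iterates become $k\zeta^n$, and (C1) holds. Since $kw\ge\tau\eta/35000$, the new derivative has modulus at most
$$C^*\tau\nu\min\{1,t/(\tau\eta)\},\qquad C^*=152\cdot35000.$$
By concavity this is at most $\omega(t)$, so (1.5) holds.

**Example 3.4.** *In Theorem 2.7(a), the exponent $2/7$ cannot be replaced by any $p>2/3$, however small $\varepsilon_0$ is chosen.*

Fix a smooth real function $\chi$ supported in $|z|<1/2$, with $\chi(0)=0$ and $\nabla\chi(0)=i$. Fix $\delta\in(0,1/20]$ with $\delta^{-3/2}\ge3\sup|\nabla\chi|$. For large $N$ put
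$$w=\delta^3\theta^{5/3},\qquad\Lambda=\delta^2\theta^{4/3},\qquad b=\delta\theta^2.$$
Define the equivariant map $P=bQ+V+U$, where $V(0)=0$ and
$$V(z)=\tfrac12(|z|-1+2\Lambda)_+^2\,\frac z{|z|},\qquad U(z)=-w^2\sum_{j=0}^{N-1}\chi\Big(\frac{\zeta^{-j}z-1}w\Big)\zeta^j.$$

*Smoothness.* The summands of $U$ have disjoint supports, and their second derivatives are bounded independently of $N$. The map $V$ is $C^1$ and vanishes on $|z|\le1/2$. Its second derivative is bounded, uniformly in $N$, off the circle $|z|=1-2\Lambda$. By (3.3), $bQ'$ has Lipschitz constant $O(\theta^{1/6})$. So $P'$ has a Lipschitz constant $K$ independent of $N$.

*Monotonicity.* Both $Q$ and $V$ are gradients of convex functions. By equivariance, it remains to examine the disc $|z-1|\le w/2$. There, for a unit vector $\xi=\xi_1+i\xi_2$ and large $N$,
$$\begin{aligned}\langle(bQ'_z+V'_z)\xi,\xi\rangle&\ge\tfrac b2\langle n_0,\xi\rangle^2+\Lambda\langle z/|z|,\xi\rangle^2\\&\ge\tfrac b8(1-3\xi_1^2)+\Lambda\big(\tfrac12\xi_1^2-w^2\big)\\&\ge\tfrac b9+\tfrac\Lambda4\xi_1^2\ \ge\ \tfrac13\delta^{-3/2}w|\xi_1|.\end{aligned}$$
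Since $|\langle U'_z\xi,\xi\rangle|\le w|\xi_1|\sup|\nabla\chi|$, the map $P$ is monotone.

*The cycle.* We have $V(1)=2\Lambda^2$ and $V'_1=\operatorname{diag}(2\Lambda,2\Lambda^2)$. Direct calculation and (3.3) give
$$\Gamma(U)=w\sin\theta\cos\theta,\qquad\Gamma(V)\ge-4\Lambda^2=-4\delta w\theta,\qquad\Gamma(bQ)\ge-\pi\delta w\theta.$$
Hence $\Gamma(P)\ge w\theta/2$. Take $\lambda=\delta^3\theta^{2/3}/2$ and $\mu=\lambda\theta^2/2$. The right side of (3.1) is then at most $w\theta/2$, so (3.1) holds for $F=aP$ with some $a\in(0,1]$.

By (3.2), condition (C1) holds with $\beta=2\nu\theta$ for large $N$. Thus $\eta=2\theta$, while $\tau$ has order $\theta$ and $\nu$ has order $\theta^{2/3}$. For $\omega(t)=Kt$ and $p>2/3$,
$$\frac{\omega(\tau^p\eta)}{\sqrt{\mu\nu}}=O(\theta^{p-2/3})\to0\qquad(N\to\infty),$$
although the iterates cycle. This proves the assertion.

In this example we also have $K\beta/\lambda^2\to0$. Hence (C5) cannot be omitted from Theorem 2.7(b) or from Theorem 2.8. The best exponent in Theorem 2.7(a) lies in $[2/7,2/3]$, and we leave its value open.
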